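\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tP}{\widetilde P}
\newcommand{\tE}{\widetilde E}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Balancing trading cost and opportunity cost\\ under arbitrary small fee schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor who faces a small transaction cost pays fees at some rate $R$ and bears an opportunity cost $Q$ for straying from the Merton portfolio. We replace the fixed plus proportional cost of Alcala and Fahim by any nonnegative Borel function of the order with at most linear growth, and we ask how small $Q$ can be, relative to $R$, when the investor responds optimally. We work with the leading order problem, which we prove to be the small cost limit in the case of exponential utility and zero interest. For one stock we show that $R\le Q+\sqrt{Q^2-q^2}$, where $q$ is an explicit multiple of the mean time between orders. Every fixed plus proportional cost gives equality. In particular, at least one third of the loss is opportunity cost. We also show that multiplying all fees by $\alpha\ge1$ multiplies the loss by at most $\alpha^{2/3}$. For two stocks the one third bound can fail, and the $\alpha^{2/3}$ bound holds for all markets and schedules exactly when $\alpha$ is the cube of an integer. For any number of stocks, $R\le(3+2\sqrt2)Q$.
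\end{abstract}

\section{Introduction.}

Goodman and Ostrov \cite{GO} split the loss caused by a small transaction cost into a \emph{trading cost} and an \emph{opportunity cost}. Alcala and Fahim \cite{AF} applied this splitting to one stock when an order of $v$ dollars costs $\varepsilon+\lambda|v|$. They found heuristically that the two charges are comparable when $\varepsilon^3=\lambda^4$, and that the loss is then of order $\varepsilon^{1/2}$. The trading cost is received by a broker or a tax authority, while the opportunity cost is received by nobody. We ask whether a fee of some other shape wastes less. With one stock none does. With two stocks, round lots can.

Write $R$ and $Q$ for the trading and opportunity cost per unit time, $L=Q+R$ for the loss, and $N$ for the number of orders per unit time. For proportional cost, the argument of Rogers \cite{Ro} gives
\[
R=2Q
\]
at the optimum, and Kallsen and Muhle-Karbe \cite{KM} formally obtain the same split for general prices and preferences. For fixed cost, whose asymptotics were proved by Altarovici, Muhle-Karbe and Soner \cite{AMS}, the split is $R=Q$. The two costs together are studied in \cite{ARS}, and band strategies are known to solve the corresponding long run average problem \cite{DY}. Cai, Rosenbaum and Tankov \cite{CRT1,CRT2} reduce general tracking problems to long run average control of Brownian motion when the cost is a sum of homogeneous terms.

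Less is known about other shapes. Whalley and Wilmott \cite{WW} give a formal expansion for a general cost function, and Miao and Zhang \cite{MZ} give one for smooth nondecreasing costs. Belak, Mich and Seifried \cite{BMS} study retail fees with floors, caps and steps. These works compute the response to a given schedule. We know of no earlier bound on the split that covers all schedules.

We assume no symmetry, monotonicity or continuity of the fee, only that it is a Borel function of the order with at most linear growth. Consider one stock. Let the deviation $\xi$ from the Merton position have volatility $a\ne0$ and cost $A\xi^2$ per unit time. Theorem \ref{one} shows that every optimal response satisfies
\begin{equation}\label{main}
q\le Q,\qquad R\le Q+\sqrt{Q^2-q^2},\qquad\text{where } q=\frac{Aa^2}{6N}\:.
\end{equation}
The first inequality is the efficiency bound of Fukasawa \cite{Fu}. The second is new, and it is an equality for every fixed plus proportional cost. It implies $R\le2Q$. It also implies that a broker who covers a processing cost per order, and who must hold the investor's loss at a given level, gains nothing by leaving the family studied in \cite{AF}.

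The idea comes from the hold region $(-\gamma,\gamma)$ and the destination region $(-\eta,\eta)$ of \cite{AF}. Multiplying $\gamma+\eta$ by $s\ge1$ while keeping $\gamma-\eta$ fixed does not change the orders. Whatever the schedule, this divides $R$ by $s$ and multiplies $Q$ by at most $s^2$. For a general schedule we cannot assume that a band is optimal, so we carry out the stretching on the dual problem. Section \ref{Small} sets up this problem and links it to utility maximization. Section \ref{One} proves \eqref{main}. Section \ref{Many} shows that with several stocks the stretching survives for integer $s$, and can fail for every other $s>1$. The example has two correlated stocks, separate proportional commissions, and a surcharge on odd lots of the second stock.

\section{Small transaction cost of arbitrary shape.}\label{Small}

\subsection{Idealized problem and the loss}

The investor holds a vector $X$ of dollar amounts in $d$ stocks, and cash earns no interest. An order $v\in\mathbb R^d\setminus\{0\}$ adds $v$ to $X$. The order and its fee are paid from cash. If $F_t$ denotes the fees paid up to time $t$ and $Z$ the wealth, then
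\[
dX=\diag(X)(\mu\,dt+\sigma\,dB)\ \text{ between orders},\qquad dZ=X^\top(\mu\,dt+\sigma\,dB)-dF\:,
\]
where $\sigma$ is invertible. The utility at time $T$ is $U(z)=-e^{-\rho z}$. Put $\beta=\sigma^{-1}\mu$. Without fees, the optimal position is $m=(\rho\sigma\sigma^\top)^{-1}\mu$ and the value is $f^0(z)=-e^{-\rho z-|\beta|^2T/2}$.

A \emph{schedule} is a Borel function $c$ on $\mathbb R^d$ such that, for some $K$,
\[
c(0)=0,\qquad 0\le c(v)\le K(1+|v|)\:.
\]
We write $\one$ for the schedule that equals $1$ at every $v\ne0$. The fee charged on an order $v$ is $\varepsilon c(\varepsilon^{-1/4}v)$. For $c=\one+|v|$ this is $\varepsilon+\varepsilon^{3/4}|v|$, the balance of \cite{AF}.

An admissible strategy starts at $X=m$, places finitely many orders at stopping times, and keeps $X$ bounded by a constant, which may depend on the strategy. Several orders may be placed at the same time. The \emph{loss} $\Lambda$ of the strategy is defined by $E[U(Z_T)]=f^0(Z_0-\Lambda)$. Set
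\[
\xi=X-m,\qquad A=\tfrac\rho2\sigma\sigma^\top,\qquad a=\diag(m)\sigma,\qquad |x|_A^2=x^\top Ax\:.
\]
Let $P^*$ be the measure under which $W_t=B_t+\beta t$ is a Brownian motion, and let $M=\int\xi^\top\sigma\,dW$. Let $\tP$ have density $\exp(-\rho M_T-\rho^2\langle M\rangle_T/2)$ with respect to $P^*$. Since $dP/dP^*=\exp(\rho m^\top\sigma W_T-|\beta|^2T/2)$, we obtain
\begin{equation}\label{loss}
e^{\rho\Lambda}=E^*\bigl[e^{\rho(F_T-M_T)}\bigr]=\tE\exp\Bigl(\rho\int_0^T|\xi|_A^2\,dt+\rho F_T\Bigr)\:.
\end{equation}

\subsection{The leading order problem and its dual.}

Freezing the coefficients and dropping the drift, as in \cite{AF}, leads to
\[
\xi_t=\xi_0+aB_t+\sum_{\tau_j\le t}v_j,\qquad J_T=E\Bigl[\int_0^T|\xi|_A^2\,dt+\sum_{\tau_j\le T}c(v_j)\Bigr],\qquad L(c)=\inf\limsup_{T\to\infty}\frac{J_T}T\:.
\]
Here $a$ may be any square matrix and $A$ any positive definite matrix. The infimum is over starting points, nondecreasing stopping times $\tau_j\to\infty$, and orders $v_j$ known at time $\tau_j$, in any filtration for which $B$ is a Brownian motion. For one stock, this is the problem that \cite{AF} derives at each $(z,t)$ for a general utility. We need a dual formula for $L$. Formulas of this type are classical \cite{FV}, but we give a proof because $c$ has no regularity.

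A \emph{subsolution of level $\ell$} is a continuous function $w$ such that
\begin{equation}\label{sub}
w(x)-w(y)\le c(y-x),\qquad \tfrac12\tr(aa^\top D^2w)+|x|_A^2\ge\ell\:,
\end{equation}
the second inequality in the sense of distributions. Convolution with an even mollifier preserves the first inequality and lowers the level by an arbitrarily small amount. The result has bounded first and second derivatives, because $|w(x)-w(y)|\le K(1+|x-y|)$. We call a $C^2$ subsolution with these bounds \emph{smooth}. For a smooth subsolution, It\^o's formula gives
\begin{equation}\label{ver}
J_T\ge\ell T-C\,E|\xi_T-\xi_0|\:.
\end{equation}
If $\limsup J_T/T$ is finite, then $E|\xi_T|^2$ is bounded along some sequence $T\to\infty$. Hence $\ell\le L(c)$.

Call a strategy \emph{simple} if it is adapted to $B$ and the number and sizes of its orders are bounded by a constant. Define
\begin{equation}\label{cycle}
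L^*=\inf\frac{J_\tau+K(1+E|\xi_\tau|)}{\tau}\:,
\end{equation}
over $\tau>0$ and simple strategies starting at $0$. Returning to $0$ at time $\tau$ and repeating shows that $L(c)\le L^*<\infty$. We now construct subsolutions with level close to $L^*$.

Let $V_T(x)$ be the infimum of $J_T$ over simple strategies starting at $x$. For given orders, $J_T$ is $T|x|_A^2$ plus an affine function of $x$. Thus $V_T-T|x|_A^2$ is finite and concave, and $V_T$ is continuous. It is nondecreasing in $T$, and it satisfies the first inequality in \eqref{sub} because an order can be added at time $0$. It is also the decreasing limit of minima over finite lists of simple strategies. Waiting for a time $h$ and then using the best strategy in such a list gives, in the limit,
\begin{equation}\label{dpp}
V_{T+h}(x)\le h|x|_A^2+Ch^2+E\,V_T(x+aB_h)\:.
\end{equation}

Next let $T\ge2$, and take a simple strategy from any $x$ with $J_T\le L^*T$. There are times $t_1\in[0,1]$ and $\tau\in[T-1,T]$ at which $E|\xi|_A^2\le L^*T$. Start instead at $0$, join this strategy at time $t_1$ by the bounded order $\xi_{t_1}-aB_{t_1}$, and follow it until $\tau$. Then \eqref{cycle} gives $L^*\tau\le J_T+C\sqrt T$. Therefore $V_T\ge L^*T-C\sqrt T$ everywhere.

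Put $w=T^{-1}\int_0^TV_t\,dt$. Integrating \eqref{dpp} over the horizon gives
\[
\frac{E\,w(x+aB_h)-w(x)}h+|x|_A^2\ge\frac{V_T(x)-V_h(x)}T-Ch\:.
\]
As $h\to0$, $V_h\to0$ locally uniformly. So $w$ is a subsolution of level $L^*-C/\sqrt T$, and $L(c)=L^*$ is the supremum of the levels.

Formula \eqref{cycle} shows that $L$ is upper semicontinuous in $a$ and, taking the constant $\alpha K$ for $\alpha c$, that $L(\alpha c)$ is concave in $\alpha$. Smooth subsolutions show that $L$ is lower semicontinuous in $a$. The map $w\mapsto s^4w(\cdot/s)$ gives a scaling rule. We collect these facts.

\begin{lemma}\label{dual}
For every schedule, $L(c)=L^*$, and $L(c)$ is the supremum of the levels of the subsolutions, smooth or not. It is continuous in $a$ and depends on $a$ only through $aa^\top$. The function $\alpha\mapsto L(\alpha c)$ is concave, and for $s>0$
\begin{equation}\label{scale}
L\bigl(s^4c(\cdot/s)\bigr)=s^2L(c)\:.
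\end{equation}
\end{lemma}

An optimal strategy need not exist, so we use a wide notion of optimal response. We call $(Q,R,N)\in[0,\infty]^3$ an \emph{optimal triple} for $c$ if
\begin{equation}\label{triple}
Q+R=L(c),\qquad Q+\alpha R+\kappa N\ge L(\alpha c+\kappa\one)\quad\text{for all }\alpha>0,\ \kappa\ge0\:,
\end{equation}
with $0\cdot\infty=0$. If a strategy has long run rates $Q$, $R$ and $N$ of opportunity cost, fees and orders, then these satisfy the inequalities in \eqref{triple}. So the rates of any optimal strategy form an optimal triple, and so does any limit of the rates along a minimizing sequence.

\subsection{Asymptotic analysis.}

We return to the utility problem and put $\delta=\varepsilon^{1/4}$. We will show that the least loss is $\delta^2TL(c)+o(\delta^2)$.

For the upper bound, fix a simple strategy $\xi^\circ$ on $[0,\tau]$ whose ratio in \eqref{cycle} is $\ell^\circ$. Cut $[0,T]$ into blocks of length $\delta^2\tau$. On the first block, drive $\xi^\circ$ by $\delta^{-1}W_{\delta^2t}$, place the order $\delta v_j$ at time $\delta^2\tau_j$, and return to $X=m$ at the end. As an emergency rule, as soon as $|\xi|\ge1$, close all positions and wait for the end of the block. Repeat this on the other blocks. On the last, incomplete block keep only the emergency rule. Then $X$ is bounded, and the fees in one block are at most $C\delta^3$.

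Until an emergency, $\xi_t=\delta\xi^\circ_{t/\delta^2}+e_t$ with $e=\int\diag(\xi)\sigma\,dW$. The Burkholder--Davis--Gundy inequality gives $\sup|e|=O(\delta)$, hence $\sup|\xi|=O(\delta)$, and then $\sup|e|=O(\delta^2)$, in every moment norm under $P^*$. So an emergency in a given block has probability $O(\delta^k)$ for every $k$. Let $F$ and $M$ now denote increments over one block. Then $M=O(\delta^2)$ in every moment norm, the exponential moments of $M$ are bounded, and
\[
E^*F+\tfrac\rho2E^*M^2=E^*\Bigl[F+\int_0^{\delta^2\tau}|\xi|_A^2\,dt\Bigr]\le\delta^4\tau\ell^\circ+O(\delta^5)\:.
\]
Here the fee for the closing order was bounded by $K\delta^4(1+|\xi|/\delta)$. Taylor's formula gives $E^*e^{\rho(F-M)}\le1+\rho\delta^4\tau\ell^\circ+O(\delta^5)$. The incomplete block gives $1+O(\delta^4)$ in the same way. The blocks are independent under $P^*$, so \eqref{loss} yields $\Lambda\le\delta^2T\ell^\circ+O(\delta^3)$.

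For the lower bound, take any admissible strategies with $\Lambda=O(\delta^2)$, and define their realized rates
\[
\hat Q=\frac1{\delta^2T}\int_0^T|\xi|_A^2\,dt,\qquad \hat R=\frac{F_T}{\delta^2T},\qquad \hat N=\frac{\delta^2}T\,\#\{\text{orders}\}\:.
\]
Jensen's inequality in \eqref{loss} gives
\begin{equation}\label{jensen}
\Lambda\ge\delta^2T\,\tE[\hat Q+\hat R]\:.
\end{equation}
Thus $\tE\int_0^T|\xi|^2dt=O(\delta^2)$, and there is $T'\in[T-\delta,T]$ with $\tE|\xi_{T'}|^2=O(\delta)$. Between orders,
\[
d\xi=\diag(m+\xi)\sigma\,(d\widetilde W-\rho\sigma^\top\xi\,dt)\:,
\]
where $\widetilde W$ is a Brownian motion under $\tP$.

Let $w$ be a smooth subsolution of level $\ell$ for $\alpha c+\kappa\one$, and apply It\^o's formula to $\delta^4w(\xi/\delta)$ on $[0,T']$. This function has gradient $O(\delta^3)$ and Hessian $O(\delta^2)$. Its drift is therefore at least $\delta^2\ell-|\xi|_A^2-C\delta^2(|\xi|+|\xi|^2)$. The martingale term and the total increment have mean absolute value $O(\delta^3)$. Dividing by $\delta^2T$, we get
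\begin{equation}\label{path}
\tE\bigl[(\ell-\hat Q-\alpha\hat R-\kappa\hat N)^+\bigr]=O(\delta)\:.
\end{equation}
With $\alpha=1$ and $\kappa=0$, this and \eqref{jensen} give $\liminf\Lambda/(\delta^2T)\ge L(c)$.

Suppose finally that $\Lambda/(\delta^2T)\to L(c)$. Then \eqref{jensen} and \eqref{path} imply $\tE|\hat Q+\hat R-L(c)|\to0$. Let $G$ be an open subset of $[0,\infty]^3$ that contains all optimal triples. Its complement is compact, so it is covered by finitely many sets, on each of which one condition in \eqref{triple} fails by a fixed margin. Hence $(\hat Q,\hat R,\hat N)\in G$ with $\tP$-probability tending to one. The relative entropy of $\tP$ with respect to $P^*$ is $\rho\tE\int|\xi|_A^2dt\to0$. By Pinsker's inequality the same conclusion holds under $P^*$, and then under the fixed equivalent measure $P$. We have proved the following.

\begin{theorem}\label{limit}
For exponential utility, zero interest, any number of stocks and any schedule $c$, the least loss is $\varepsilon^{1/2}TL(c)+o(\varepsilon^{1/2})$. For any strategies that achieve this expansion, $(\hat Q,\hat R,\hat N)$ lies in any given neighborhood of the set of optimal triples with probability tending to one.
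\end{theorem}

\section{One stock}\label{One}

Let $d=1$ and $a\ne0$. Dividing $\xi$ by $a$ and all costs by $Aa^2$, we may assume that $a=A=1$. The quartic
\[
H_\ell(x)=\ell x^2-x^4/6
\]
solves $\frac12H_\ell''+x^2=\ell$. In the variables $p=x+y$ and $n=x-y$,
\begin{equation}\label{quartic}
H_\ell(x)-H_\ell(y)=pn\Bigl(\ell-\frac{p^2+n^2}{12}\Bigr)\:.
\end{equation}
An order from $x$ to $y$ is \emph{inward} if $|y|\le|x|$, that is, if $pn\ge0$.

\subsection{Reduction to inward orders.}

Let $b=b_0+\kappa\one$, where $\kappa\ge0$ and $b_0$ is Lipschitz and subadditive with $b_0(0)=0$. Then $b$ is subadditive and lower semicontinuous. Suppose that a $C^2$ function $\phi$ satisfies
\begin{equation}\label{inward}
\tfrac12\phi''+x^2\ge\ell,\qquad \phi(x)-\phi(y)\le b(y-x)\quad\text{whenever }|y|\le|x|\:.
\end{equation}
We turn $\phi$ into a subsolution by McShane's extension formula \cite{Mc},
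\[
\psi(y)=\sup_x\,[\phi(x)-b(y-x)]\:.
\]
By \eqref{inward}, no $x$ with $|x|\ge|y|$ does better than $x=y$. So the supremum is attained at some $x$ with $|x|\le|y|$. Subadditivity gives $\psi(y)-\psi(y')\le b(y'-y)$ for all $y,y'$. Moreover $\psi$ is continuous, being the maximum of $\phi$ and the Lipschitz function $\sup_x[\phi(x)-b_0(\cdot-x)]-\kappa$.

Fix $y$ and a maximizer $x$ with $|x|\le|y|$. For every $h$,
\[
\psi(y+h)-H_\ell(y+h)\ge\phi(x+h)-b(y-x)-H_\ell(y+h)\:,
\]
with equality at $h=0$. At $h=0$ the right side has second derivative at least $2(y^2-x^2)\ge0$. Hence the sum of $\psi-H_\ell$ and a strictly convex quadratic polynomial never has a local maximum, so $\psi-H_\ell$ is convex. This says that $\frac12\psi''+y^2\ge\ell$ in distributions. Lemma \ref{dual} now gives the following.

\begin{lemma}\label{inw}
If \eqref{inward} holds with $b$ as above, then $L(c)\ge\ell$ for every schedule $c\ge b$.
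\end{lemma}

\subsection{Fixed plus proportional cost.}\label{Two}

Consider the band strategy that jumps from $\pm\gamma$ to $\pm\eta$, where $0\le\eta<\gamma$. Put $p=\gamma+\eta$ and $n=\gamma-\eta$. It\^o's formula for $\xi^2$ and $\xi^4$ gives the rates found in \cite{AF}, namely $N=1/(pn)$ and $Q=(p^2+n^2)/12$. Under $c=\varepsilon\one+\lambda|v|$ the total rate is
\[
\Phi(p,n)=\frac{p^2+n^2}{12}+\frac{\varepsilon+\lambda n}{pn}\:.
\]
This function is convex on the positive quadrant, and its gradient vanishes when
\begin{equation}\label{foc}
6\varepsilon=pn^3,\qquad 6\lambda=p(p^2-n^2)\:.
\end{equation}
For $\varepsilon>0$ and $\lambda\ge0$ there is a solution with $0<n\le p$, because the equation $6\lambda^4/\varepsilon^3=(1-\theta^2)^4/\theta^9$ for $\theta=n/p$ has a root in $(0,1]$. By \eqref{quartic}, Lemma \ref{inw} applies with $b=c$, $\ell=\min\Phi$ and $\phi=H_\ell$. This recovers the known optimality of the band \cite{DY}. With $q=1/(6N)$, its rates are
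\begin{equation}\label{band}
Q=\frac{p^2+n^2}{12},\qquad R=\frac{p^2}6,\qquad q=\frac{pn}6,\qquad\text{so that}\quad R=Q+\sqrt{Q^2-q^2}\:.
\end{equation}
By \eqref{foc}, when $\varepsilon^3=\lambda^4$ the order size $\gamma-\eta$ is of order $\varepsilon^{1/4}$. This agrees with \cite{ARS,CRT1}, and differs from the order $\varepsilon^{3/4}$ stated in \cite{AF}.

For $\varepsilon=0<\lambda$, Lemma \ref{inw} gives $L(c)\ge\inf\Phi>0$, and \eqref{scale} gives $L(\alpha c)=\alpha^{2/3}L(c)$. So \eqref{triple} forces $R=2Q$.

\subsection{Arbitrary schedules.}

Let $w$ be a smooth subsolution of level $\ell$ for an arbitrary schedule $c$. Then $g=w-H_\ell$ is convex. Fix $s\ge1$, $0<\alpha\le s^{-3}$ and $\kappa\ge0$, and set
\begin{gather*}
\omega=\sqrt{(1-\alpha s)(1-\alpha s^3)},\qquad \ell'=\alpha s\ell+\sqrt{2\kappa\omega/3},\\
\phi=H_{\ell'}+\alpha g,\qquad b_0(v)=\alpha\sup_x\,[w(x)-w(x+v)]\:.
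\end{gather*}
The function $b_0$ is Lipschitz and subadditive, vanishes at $0$, and is at most $\alpha c$. Also $\frac12\phi''+x^2\ge\ell'$. We check the second half of \eqref{inward}.

Take an inward order from $x$ to $y\ne x$, with $p=x+y$ and $n=x-y$. Translate both endpoints by $(s-1)p/2$, and call the new points $x'$ and $y'$. Then $x'+y'=sp$ and $x'-y'=n$. The translation is zero or has the sign of $n$, so the convexity of $g$ gives
\[
g(x)-g(y)\le g(x')-g(y')\:.
\]
Using this, then \eqref{quartic}, and then the inequality of the arithmetic and geometric means, we get
\begin{align*}
\phi(x)-\phi(y)-\alpha[w(x')-w(y')]
&\le H_{\ell'}(x)-H_{\ell'}(y)-\alpha[H_\ell(x')-H_\ell(y')]\\
&=pn\Bigl(\sqrt{2\kappa\omega/3}-\frac{(1-\alpha s^3)p^2+(1-\alpha s)n^2}{12}\Bigr)\\
&\le pn\Bigl(\sqrt{2\kappa\omega/3}-\frac{\omega\,pn}6\Bigr)\le\kappa\:.
\end{align*}
Thus $\phi(x)-\phi(y)\le b_0(y-x)+\kappa$. Applying Lemma \ref{inw} and letting $\ell\to L(c)$, we obtain
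\begin{equation}\label{stretch}
L(\alpha c+\kappa\one)\ge\alpha s\,L(c)+\sqrt{2\kappa\omega/3}\:.
\end{equation}
The case $\alpha=s^{-3}$, $\kappa=0$ reads $L(c)\le s^2L(s^{-3}c)$.

Now let $(Q,R,N)$ be an optimal triple for $c$. By \eqref{triple} and \eqref{stretch},
\[
(1-\alpha s)Q-\alpha(s-1)R\ge\sup_{\kappa\ge0}\Bigl(\sqrt{2\kappa\omega/3}-\kappa N\Bigr)\:.
\]
This excludes $N=0$, and the supremum equals $\omega q$, where $q=1/(6N)$. Given $\theta\in[0,1]$ and a small $h>0$, choose $s$ and $\alpha$ so that $\alpha s=1-h$ and $\alpha s^3=1-\theta^2h$. Then $\omega=\theta h$ and $s-1=(1-\theta^2)h/2+O(h^2)$. Dividing by $h$ and letting $h\to0$ gives
\[
Q\ge\frac{1-\theta^2}2R+\theta q\qquad\text{for all }\theta\in[0,1]\:.
\]
The choice $\theta=1$ gives $Q\ge q$. If $R\le q$, then \eqref{main} follows at once. If $R>q$, the choice $\theta=q/R$ gives $2QR\ge R^2+q^2$, that is, $(R-Q)^2\le Q^2-q^2$. Undoing the normalization, we arrive at the main result.

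\begin{theorem}\label{one}
Let $d=1$ and $a\ne0$, and let $c$ be any schedule. Then $L(\alpha c)\le\alpha^{2/3}L(c)$ for all $\alpha\ge1$. Every optimal triple satisfies \eqref{main}, and in particular $Q\ge L(c)/3$. The bound on $R$ is attained by the optimal band for every cost $\varepsilon\one+\lambda|v|$ with $\varepsilon>0$ and $\lambda\ge0$. It is attained with $N=\infty$ for proportional cost.
\end{theorem}

By Theorem \ref{limit}, if $L(c)>0$, then the fees actually paid by an asymptotically optimal investor with exponential utility satisfy $F_T/\Lambda\le2/3+o(1)$ in probability.

Suppose now that each order costs the broker $\kappa_0\ge0$ to process, and that the profit $R-\kappa_0N$ under $c$ is nonnegative. Write $L=L(c)$, and normalize again to $a=A=1$. We look for a fixed plus proportional cost with the same loss and at least the same profit.

If $N=\infty$, then $\kappa_0=0$, and the proportional cost with loss $L$ will do. If $N<\infty$ and $L\ge2q$, we can choose $p\ge n$ in \eqref{band} to match both $L$ and $q$. The resulting revenue is at least $R$, because the bound in \eqref{main} increases with $Q=L-R$. If $L<2q$, then $L\ge q+\kappa_0/(6q)$ gives $q>L/2\ge\sqrt{\kappa_0/6}$. The function $q+\kappa_0/(6q)$ increases on this range, so
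\[
R-\kappa_0N\le L-q-\frac{\kappa_0}{6q}\le\frac L2-\frac{\kappa_0}{3L}\:.
\]
The right side is the profit under the purely fixed cost with loss $L$.

\begin{corollary}
In the leading order problem with one stock and $a\ne0$, any schedule under which the broker at least breaks even can be replaced by a cost $\varepsilon\one+\lambda|v|$, with $\varepsilon,\lambda\ge0$, that leaves the investor's loss unchanged and does not lower the broker's profit.
\end{corollary}

\section{Several stocks}\label{Many}

If $c(sv)\le sc(v)$ for all $s\ge1$, then $s^3c\le s^4c(\cdot/s)$, and \eqref{scale} gives $L(s^3c)\le s^2L(c)$. Applying this to $s^{-3}c$ and letting $s\downarrow1$ in \eqref{triple} gives $R\le2Q$. So fixed plus proportional costs obey the one third bound in every dimension. We now see what remains for other schedules.

\subsection{Adding correlated strategies.}

Repeat a nearly optimal strategy in \eqref{cycle} with period $\tau$. Its rates $Q$ and $R$ have sum as close to $L(c)$ as we wish. Subtract from $\xi$ the average of $E\xi_t$ over one period. This keeps the orders and does not increase $Q$.

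Take $k$ Brownian motions $B^i=\sqrt r\,W^0+\sqrt{1-r}\,W^i$, where $0\le r\le1$ and $W^0,\dots,W^k$ are independent. Let $\xi^i$ be a copy of the periodic strategy driven by $B^i$. Each copy is brought to its starting point and launched after an independent delay, uniform on $[0,\tau]$.

For $i\ne j$ and square integrable $f,g$, the Wiener chaos expansion gives
\[
\mathrm{Cov}\bigl(f(B^i),g(B^j)\bigr)=\sum_{l\ge1}r^l\langle f_l,g_l\rangle\le\tfrac r2\,(Ef^2+Eg^2)\:.
\]
This is Gebelein's inequality. Apply it to the coordinates of $A^{1/2}\xi^i_t$ and $A^{1/2}\xi^j_t$, given the delays, and then average over the delays. For $t\ge\tau$ the products of the means average to zero. Therefore
\[
E\Bigl|\sum_i\xi^i_t\Bigr|_A^2\le kQ+k(k-1)rQ=ksQ,\qquad s=1+(k-1)r\in[1,k]\:.
\]
The process $\sum_iB^i$ has variance $ks$ per unit time in each coordinate. So $\sum_i\xi^i_{t/(ks)}$ is a strategy, with opportunity cost at most $ksQ$ and with fee rate $R/s$ under $c$. Under the schedule $ks^2c$ its total rate is at most $ks(Q+R)$. Hence $L(ks^2c)\le ksL(c)$.

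For an optimal triple of $c$, the case $k=2$ and \eqref{triple} give
\[
Q+R\le2sL\bigl(c/(2s^2)\bigr)\le2sQ+R/s\qquad(1\le s\le2)\:.
\]
Taking $s=1+1/\sqrt2$, we obtain the following.

\begin{theorem}\label{all}
For every $d$, every schedule $c$ and every integer $k\ge1$,
\[
L(\alpha c)\le\sqrt{k\alpha}\,L(c)\qquad\text{for }k\le\alpha\le k^3\:.
\]
In particular $L(k^3c)\le k^2L(c)$. Every optimal triple satisfies $R\le(3+2\sqrt2)Q$.
\end{theorem}

\subsection{Two stocks and round lots.}

Fix $s>1$ that is not an integer. We construct a market and a schedule with $L(s^3c)>s^2L(c)$. Take
\[
\rho=2,\qquad \sigma=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad m=(1/\sqrt2,\ m_2)^\top,\qquad \mu=2\sigma\sigma^\top m\:.
\]
We begin with $m_2=0$. Write $\xi=(x,z)$. Between orders, $x$ is a standard Brownian motion and $z$ is constant. The opportunity cost is $|\xi|_A^2=x^2+(x+z)^2$. For a small $\Delta\in(0,1)$, let
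\begin{equation}\label{lots}
c(v)=(\lambda_1+\lambda_2)|v_1|+\lambda_2|v_2|+1_{\{v_2\notin2\Delta\mathbb Z\}},\qquad \lambda_1=\tfrac43,\quad \lambda_2=\tfrac43(1-\Delta)^3\:.
\end{equation}
Put $c'(v)=c(sv)/s$. This schedule has the same commissions, lots of size $2\Delta/s$, and a surcharge of $1/s$. By \eqref{scale}, $L(s^3c)=s^2L(c')$. So we must show that $L(c')>L(c)$.

We first bound the cost from below using the commissions alone. Let $w_\gamma$ equal $H_{\gamma^2}$ on $[-\gamma,\gamma]$ and continue along its tangent lines outside. This function is $C^2$, with $|w_\gamma'|\le\frac43\gamma^3$ and $\frac12w_\gamma''+x^2\ge\gamma^2$. Hence
\begin{equation}\label{sep}
w_1(x)+w_{1-\Delta}(x+z)
\end{equation}
is a smooth subsolution of level $L_0=1+(1-\Delta)^2$ for the proportional part of $c$.

We next describe a process $\xi^*=(x^*,z^*)$ that nearly attains $L_0$ with whole lots. Let $x^*$ start at $1$ and be reflected at $\pm1$. Let $z^*=-\Delta$ if the endpoint that $x^*$ visited last is $1$, and $z^*=\Delta$ otherwise. In equilibrium $x^*$ is uniform, and It\^o's formula for $(x^*)^2$ shows that the reflection has total rate $1/2$. A crossing from $1$ to $-1$ has mean occupation density $2(x+1)$. So it lasts $4$ on average, and the time average of $x^*$ over such crossings is $1/3$. The total cost rate of $\xi^*$ under $c$ is therefore
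\[
J^*=\frac13+\Bigl(\frac13-\frac{2\Delta}3+\Delta^2\Bigr)+\frac{\lambda_1+\lambda_2}2+\frac{2\Delta\lambda_2}4=L_0+\frac43\Delta^3-\frac23\Delta^4\:.
\]
Every smooth subsolution for $c$ has $|\partial_xw|\le\lambda_1+\lambda_2$. So \eqref{ver} remains valid when the first stock is traded continuously and charged by total variation. By Lemma \ref{dual},
\begin{equation}\label{up}
L(c)\le J^*\le L_0+\tfrac43\Delta^3\:.
\end{equation}

Now take any strategy $\xi=(x,z)$ with finite $J=\limsup J_T/T$ under $c'$, and drive $\xi^*$ by the same Brownian motion. The midpoint $(\xi+\xi^*)/2$ has the same noise, and its commissions are at most the average of those of $\xi$ and $\xi^*$. Since $|v|_A^2\ge v_2^2/2$, the parallelogram law gives
\[
2\Bigl|\frac{\xi+\xi^*}2\Bigr|_A^2\le|\xi|_A^2+|\xi^*|_A^2-\tfrac14(z-z^*)^2\:.
\]
Apply \eqref{ver} to the midpoint with the function \eqref{sep}, along times $T\to\infty$ at which $E|\xi_T|^2$ is bounded. If $S_T$ denotes the surcharges paid by $\xi$ up to time $T$, we get
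\begin{equation}\label{mid}
J+J^*-2L_0\ge\liminf_{T\to\infty}\frac1T\,E\Bigl[S_T+\frac14\int_0^T(z-z^*)^2dt\Bigr]\:.
\end{equation}

The smaller lots cannot reproduce the two values of $z^*$. To quantify this, put
\[
D=\dist\bigl(2\Delta,(2\Delta/s)\mathbb Z\bigr)=\frac{2\Delta}s\dist(s,\mathbb Z)\in(0,1/s)\:.
\]
Consider a round trip of $x^*$ from $1$ to $-1$ and back, whose two crossings last $T_1$ and $T_2$. Either $\xi$ pays a surcharge of $1/s$ during the trip, or $z$ stays in one coset of $(2\Delta/s)\mathbb Z$. In the second case, one of the points $\pm\Delta$ is at distance at least $D/2$ from that coset, so $|z-z^*|\ge D/2$ throughout one crossing. In both cases the trip contributes at least $D^2\min(1,T_1,T_2)/16$ to the bracket in \eqref{mid}.

The round trips are independent and identically distributed, with mean length $8$. By the renewal reward theorem, the right side of \eqref{mid} is at least $C_0D^2$, where $C_0=E\min(1,T_1,T_2)/128$ is a positive absolute constant. Thus
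\begin{equation}\label{down}
L(c')\ge L_0-\tfrac43\Delta^3+4C_0s^{-2}\dist(s,\mathbb Z)^2\Delta^2\:.
\end{equation}
For small $\Delta$, \eqref{up} and \eqref{down} give $L(c')>L(c)$, and hence $L(s^3c)>s^2L(c)$. By Lemma \ref{dual} this strict inequality persists for small $m_2>0$, and then $a$ is invertible.

The concave function $\varphi(\alpha)=L(\alpha c)$ is locally Lipschitz, and $\alpha^{-2/3}\varphi(\alpha)$ is larger at $s^3$ than at $1$. So there is a point $\alpha_0\in(1,s^3)$ where $\varphi$ is differentiable and $\alpha_0\varphi'(\alpha_0)>\frac23\varphi(\alpha_0)$. By \eqref{triple}, every optimal triple for $\alpha_0c$ has $R=\alpha_0\varphi'(\alpha_0)$. Together with Theorem \ref{all}, this proves our last result.

\begin{theorem}\label{cube}
Let $\alpha\ge1$. The inequality $L(\alpha c)\le\alpha^{2/3}L(c)$ holds for all two stock markets and all schedules if and only if $\alpha$ is the cube of an integer. For every other $\alpha$ it fails for a schedule of the form \eqref{lots}, in a market with invertible $a$. In that market, some multiple of this schedule has $R>2Q$ for every optimal triple.
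\end{theorem}

By Theorem \ref{limit}, an asymptotically optimal investor with exponential utility who faces this last schedule has $F_T/\Lambda$ converging in probability to a constant larger than $2/3$. No fixed plus proportional cost achieves this. The excess given by our construction is small, and we have not determined the supremum of $R/Q$ over all dimensions, markets and schedules. By Theorems \ref{all} and \ref{cube} it lies in $(2,\,3+2\sqrt2\,]$, while for one stock it is exactly $2$.

\end{document}
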